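# The Efficiency–Equity Frontier of Online Display Ranking: Optimal Guarantees Under an Efficiency Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online display ranking with adversarial arrivals, where each opportunity earns a concave reward from its sign-ups. Manshadi et al. (2025) give an asymptotically optimal guarantee for an objective that weights efficiency by $\gamma$ and caps equity rewards at a threshold $m$. We ask what can be guaranteed by an algorithm that must also retain a fraction $\eta<1$ of the largest possible number of sign-ups. For every floor $\eta$ and every concave reward, we give a variational formula and a non-adaptive algorithm whose competitive ratio comes arbitrarily close to it. The formula is exactly optimal among all online algorithms when volunteers may sign up for several opportunities, and among non-adaptive algorithms when they sign up for at most one. In the latter model, for the threshold objective, adaptive algorithms gain at most $(1-\gamma)/(2(1-\eta)m)$. The floor can change the picture considerably. With $\gamma=0.1$, $\eta=0.9$ and large thresholds, the optimal ratio is about $0.358$, while the balancing algorithms of earlier work cannot exceed $1/9$.

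*Key words:* online matching, display ranking, bi-criteria optimization, competitive analysis, concave rewards

## 1. Introduction

Platforms that connect volunteers with nonprofits are judged on two counts: how many sign-ups they generate, and how widely those sign-ups are spread. Manshadi et al. (2025), working with VolunteerMatch, model this tension as an online ranking problem. Their objective pays 1 for each of the first $m_i$ sign-ups of opportunity $i$ and $\gamma$ for each later one. Their main theorem bounds the competitive ratio of *balancing algorithms*, which discount an opportunity as its sign-ups accumulate. For a suitable discount and thresholds of at least $m$, the bound is $e^{-1/m}(1-(1-\gamma)/e)$. No online algorithm exceeds $1-(1-\gamma)/e$.

That theorem gives each balancing algorithm a guarantee for the weighted objective and, on taking the weight to be 1, a second guarantee for total sign-ups. The second matters in practice, since the platform in that study wanted more equity without losing volume. The theorem does not tell us which *pairs* of guarantees are attainable. This leads to our question: *what is the best competitive ratio of an online algorithm that must keep an $\eta$ fraction of the largest possible number of sign-ups?*

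We answer it with (i) an algorithm for arbitrary concave rewards, (ii) matching upper bounds, and (iii) an explicit frontier for the threshold objective.

**Algorithmic Contributions.** Our algorithm computes a balancing ranking and mixes in the most appealing ranking with just enough probability to meet the floor. We show that the whole effect of this mixing is captured by one convex function,

$$H(\rho)=\rho+\frac{\big((\sqrt{\eta\rho}-\sqrt\gamma)^+\big)^2}{1-\eta},\tag{1}$$

which marks up the price $\rho$ of an opportunity. This yields a guarantee for every penalty function, floor and concave reward (Theorem 2). The algorithm never observes sign-ups.

**Upper Bounds.** With the best penalty, the guarantee is exactly optimal, with no large-threshold assumption, in two settings (Theorem 1). One is all online algorithms when a volunteer may sign up for several opportunities. The other is non-adaptive algorithms when a volunteer signs up for at most one. Our algorithm meets the floor volunteer by volunteer, while the upper bounds require it only in aggregate. In these settings, saving up efficiency for later therefore has no worst-case value.

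**The Frontier.** For the threshold objective, the optimal ratio converges as $m\to\infty$, in both sign-up models, to the solution $c$ of

$$\int_\gamma^{c}\frac{d\rho}{1-H(\rho)}=1\tag{2}$$

(Theorem 3). For $\eta=0$, this recovers $1-(1-\gamma)/e$. Whenever the floor binds, the solution is strictly larger than the ratio of any balancing algorithm that meets the floor (Proposition 1). We also find the price of not knowing $\gamma$. If it is only known to lie in $[0,\gamma_1]$, the optimal large-threshold ratio is $0.4569\ldots$, however small $\gamma_1>0$ is (Corollary 1).

One case is not settled exactly. For adaptive algorithms with single sign-ups and a finite threshold $m$, our bounds differ by at most $(1-\gamma)/(2(1-\eta)m)$.

Section 2 presents the model and results, and Section 3 concludes. Appendix A contains the remaining proofs.

### 1.1. Further Related Work

Balancing goes back to Kalyanasundaram and Pruhs (2000) and Mehta et al. (2007), and Golrezaei et al. (2014) extended it to assortments. Our lower bound uses the primal–dual accounting of this literature (Buchbinder et al. 2007). Without a floor, our ratio for the threshold objective is $1-(1-\gamma)(1+1/m)^{-m}$, and we do not claim this number as new. For $\gamma=0$ it is the constant of Kalyanasundaram and Pruhs, and for a common threshold it can be obtained by tuning the penalty in the theorem of Manshadi et al.

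Devanur and Jain (2012) characterize the optimal ratio of fractional online matching for each concave reward through differential equations. We adopt that viewpoint, and our formula can be read as an extension of theirs to a floor and to indivisible sign-ups. Patton (2025) treats non-separable concave objectives, again without a floor.

The closest bi-criteria results are those of Korula et al. (2013) and Esfandiari et al. (2016), who route each arrival to one of two algorithms with a fixed probability. The expression $p(1-e^{-1/p})$ from their guarantees is the $\gamma=0$, $m=\infty$ case of our frontier, with $p=1-\eta$. In our algorithm the routing probability depends on the arrival, which is what produces (1).

Poisson smoothing of a concave reward governs offline concave coverage (Barman et al. 2021). Our hard instances build on the triangular construction of Karp et al. (1990) and on partition systems in the style of Feige (1998). Kapralov et al. (2013) combined these two ideas for online coverage valuations. For unit thresholds, $\gamma=0$ and no floor, the non-adaptive barrier of $1/2$ is known against related benchmarks (Mehta and Panigrahi 2012, Udwani 2026). Udwani (2026) also shows that adaptivity breaks this barrier in the special case of matching with stochastic rewards.

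## 2. Online Display Ranking with an Efficiency Floor

Section 2.1 sets up the problem. Section 2.2 gives the general upper and lower bounds, and Section 2.3 evaluates them for the threshold objective.

### 2.1. Model

**Model Dynamics.** There are $n$ opportunities and an unknown number $T$ of volunteers, chosen by an oblivious adversary. When volunteer $t$ arrives, the platform sees her choice function and displays a ranking $S$. She then signs up for a random set of opportunities, independently of the past given $S$. Let $\phi_{i,t}(S)$ be the probability that this set contains $i$, and let $\boldsymbol\phi_t(S)$ be the vector of these probabilities. We write $|\mathbf x|=\sum_i x_i$.

In the *single-sign-up model*, which is that of Manshadi et al., the set has at most one element. In the *multi-sign-up model*, it is arbitrary. As in their work, the platform has an oracle that maximizes $\mathbf w\cdot\boldsymbol\phi_t(S)$ over $S$ for any $\mathbf w\ge0$. An algorithm is *non-adaptive* if it does not observe sign-ups.

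**Platform Objective.** Fix $\gamma\in[0,1)$. A *reward* is a nondecreasing concave function $R$ on $\mathbb R_+$ that is linear between consecutive integers and satisfies $R(0)=0<R(1)$ and $R(y)/y\to\gamma$ as $y\to\infty$. Its slopes lie in $[\gamma,R(1)]$.

Opportunity $i$ has a known reward $R_i$. The objective is $\sum_iR_i(Z_i)$, where $Z_i$ is the final number of sign-ups for $i$. The *threshold objective* uses rewards of the form

$$R^{(m)}(y)=\gamma y+(1-\gamma)\min\{y,m\}.$$

**Performance Metric.** Let ALG be an algorithm's expected objective. Let OPT be that of the best policy that knows all choice functions in advance but learns each volunteer's choice only after serving her. The competitive ratio is the infimum of ALG/OPT over the instances under consideration.

**Definition 1 (Efficiency Floor).** *For $\eta\in[0,1)$, an algorithm is $\eta$-efficient if on every instance*

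$$\mathbb E\Big[\sum_iZ_i\Big]\ge\eta\sum_t\max_S|\boldsymbol\phi_t(S)|.$$

Equivalently, the algorithm is $\eta$-competitive for total sign-ups.

### 2.2. Algorithm Design and Analysis

Our bounds involve two transformations. The first is the markup $H$ in (1). Where $\eta\rho>\gamma$, its derivative is $1+(\eta-\sqrt{\eta\gamma/\rho})/(1-\eta)$, and elsewhere $H(\rho)=\rho$. Hence $H$ is convex, $H(\gamma)=\gamma$, and $1\le H'\le1/(1-\eta)$.

The second is the Poisson smoothing $\tilde R(z)=\mathbb E[R(\mathrm{Poi}(z))]$. Its derivative is $\mathbb E[R(\mathrm{Poi}(z)+1)-R(\mathrm{Poi}(z))]$, so $\tilde R$ is concave with slopes in $[\gamma,R(1)]$.

A *penalty function* is a nonincreasing $\psi:\mathbb R_+\to[\gamma,\infty)$. For a function $F$ and a reward $R$, define

$$\kappa(\psi;F,R)=\inf_{z\ge0,\;y>0}\frac{F(z)-\int_0^zH(\psi(s))\,ds+y\,\psi(z)}{R(y)},\qquad \kappa^*(F,R)=\sup_\psi\kappa(\psi;F,R).\tag{3}$$

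We begin with the limits of online algorithms.

**Theorem 1 (Upper Bound on Competitive Ratio).** *Fix $\eta\in[0,1)$ and a reward $R$. On instances where every opportunity has reward $R$, an $\eta$-efficient online algorithm, deterministic or randomized, has competitive ratio at most*

*(a) $\kappa^*(\tilde R,R)$ in the multi-sign-up model;*

*(b) $\kappa^*(\tilde R,R)$ in the single-sign-up model, if it is non-adaptive;*

*(c) $\kappa^*(R,R)$ in the single-sign-up model.*

The proof (Appendix A.1) adds highly appealing "sinks" to a triangular instance. The floor forces the algorithm to spend volunteers on the sinks, where a sign-up is worth only about $\gamma$. We tune the appeal of the sinks so that the shadow price of the floor falls over time, which makes saving efficiency useless.

Balancing alone does not reach these bounds. A balancing algorithm in the sense of Manshadi et al. fixes a nonincreasing $\psi_0:\mathbb R_+\to[0,1]$ and maximizes $\sum_i\psi_0(Z_i/m_i)\phi_{i,t}(S)$, where $Z_i$ is the current count.

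**Proposition 1 (Limits of Balancing).** *Consider the threshold objective with any common threshold, in the single-sign-up model. If a balancing algorithm with $\psi_0(0)>0$ is $\eta$-efficient for some $\eta>0$, then its competitive ratio is at most $\gamma/\eta$.*

*Proof.* Let $r=\lim_{x\to\infty}\psi_0(x)/\psi_0(0)$, and take opportunities $0,1,\dots,T$. Volunteer $t$ looks only at the top position. She signs up with probability 1 if it holds opportunity 0, with probability $p$ if it holds opportunity $t$, and not otherwise.

If $p>r$, the algorithm abandons opportunity 0 after $O(1)$ sign-ups. It obtains $pT+O(1)$ sign-ups out of a possible $T$, so $\eta\le r$. If $p<r$, it always displays opportunity 0 and earns $\gamma T+O(1)$, while $\mathrm{OPT}\ge pT$. Its ratio is therefore at most $\gamma/r\le\gamma/\eta$. $\square$

The example shows that one penalty cannot both protect efficiency and pursue equity. The next algorithm separates the two tasks.

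**Definition 2 (Guarded Balancing).** *Fix penalty functions $\psi_1,\dots,\psi_n$ and an integer $L\ge1$, and start with $\mathbf z=\mathbf 0$. When volunteer $t$ arrives, let $S^0$ maximize $|\boldsymbol\phi_t(S)|$ and set $\mathbf v=\boldsymbol\phi_t(S^0)$. For $\ell=1,\dots,L$:*

1. *Set $\rho_i=\psi_i(z_i+1/L)$. Let $S^\ell$ maximize $\boldsymbol\rho\cdot\boldsymbol\phi_t(S)$, and set $\mathbf u=\boldsymbol\phi_t(S^\ell)$.*
2. *Set $\lambda_\ell=1$ if $|\mathbf u|\ge\eta|\mathbf v|$, and $\lambda_\ell=(1-\eta)|\mathbf v|/(|\mathbf v|-|\mathbf u|)$ otherwise.*
3. *Set $\mathbf x=\lambda_\ell\mathbf u+(1-\lambda_\ell)\mathbf v$, and add $\mathbf x/L$ to $\mathbf z$.*

*Then draw $\ell$ uniformly from $\{1,\dots,L\}$. Display $S^\ell$ with probability $\lambda_\ell$, and $S^0$ otherwise.*

The algorithm is non-adaptive and makes $L+1$ oracle calls per volunteer. The vector $\mathbf z$ records expected sign-ups.

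**Theorem 2 (Lower Bound on Competitive Ratio).** *In both sign-up models, Guarded Balancing is $\eta$-efficient. If $\kappa(\psi_i;\tilde R_i,R_i)\ge c$ for every $i$, then $\mathrm{ALG}\ge(c-1/L)\,\mathrm{OPT}$.*

The proof (Appendix A.2) has three steps. We first show that the mixture $\mathbf x$, valued at the marked-up prices $H(\rho_i)$, is worth at least as much as any ranking valued at the prices $\rho_i$. We then accumulate this inequality over volunteers. Finally, we compare with the benchmark one opportunity at a time.

Together, the theorems show that for any class $\mathcal R$ of rewards, the supremum of achievable ratios in settings (a) and (b) is exactly $\inf_{R\in\mathcal R}\kappa^*(\tilde R,R)$.

### 2.3. The Frontier for the Threshold Objective

Write

$$\kappa_m=\kappa^*(\tilde R^{(m)},R^{(m)}),\qquad \kappa_\infty=\kappa^*(R^{(1)},R^{(1)}),\qquad c_m=1-(1-\gamma)(1+1/m)^{-m},$$

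and let $c_\infty=1-(1-\gamma)/e$.

**Theorem 3 (Efficiency–Equity Frontier).** *Fix $\gamma,\eta\in[0,1)$ and consider instances whose thresholds are all at least $m$. The supremum of the competitive ratios of $\eta$-efficient online algorithms equals $\kappa_m$ in the multi-sign-up model. In the single-sign-up model, it equals $\kappa_m$ for non-adaptive algorithms and lies in $[\kappa_m,\kappa_\infty]$ for general ones. Moreover:*

*(i) $\kappa_\infty$ is the unique solution $c>\gamma$ of (2) with $H(c)<1$.*

*(ii) $\kappa_m$ is nondecreasing in $m$, and $0\le\kappa_\infty-\kappa_m\le\dfrac{1-\gamma}{2(1-\eta)m}$.*

*(iii) $\kappa_m\le c_m$, with equality if and only if $\eta\le\gamma/c_m$.*

*(iv) If $\gamma=0$, then $\kappa_m=(1-\eta)\Big(1-\big(1+\frac1{(1-\eta)m}\big)^{-m}\Big)$.*

Part (iii) identifies how much efficiency comes for free. In the large-threshold limit, the floor binds when $\eta>\gamma/c_\infty$. In that range $\kappa_\infty>\gamma/\eta$, because the integral in (2) up to $\gamma/\eta$ equals $\ln\frac{1-\gamma}{1-\gamma/\eta}<1$. By Proposition 1, every balancing algorithm is then strictly suboptimal.

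Table 1 shows the size of the gap. The integral in (2) is elementary after substituting $\rho=u^2$, since $H(\rho)=\gamma+(\sqrt\rho-\sqrt{\eta\gamma})^2/(1-\eta)$ for $\eta\rho\ge\gamma$.

**Table 1. Large-threshold competitive ratios under a floor (three decimals)**

| Weight $\gamma$ | Floor $\eta$ | Upper bound for balancing | Optimal ratio $\kappa_\infty$ |
|---|---|---|---|
| 0 | 0.5 | 0 | 0.432 |
| 0.1 | 0.9 | 0.111 | 0.358 |
| 0.2 | 0.8 | 0.250 | 0.595 |
| 0.5 | 0.9 | 0.556 | 0.765 |

The frontier also covers a platform that has not settled on a weight. Let $\eta_m$ be the fixed point of the decreasing function of $\eta$ in (iv), and let $\eta_\infty$ solve $\eta=(1-\eta)(1-e^{-1/(1-\eta)})$. Then $\eta_1=(3-\sqrt5)/2$ and $\eta_m\to\eta_\infty=0.4569\ldots$

**Corollary 1 (Unknown Efficiency Weight).** *Suppose all thresholds are at least $m$. For each $L$, a single non-adaptive algorithm is $(\eta_m-1/L)$-competitive for every weight $\gamma\in[0,1]$. Conversely, for any $\gamma_1\in(0,1]$, an algorithm that is not told the weight cannot be $c$-competitive for both $\gamma=0$ and $\gamma=\gamma_1$ with $c>\eta_m$ in settings (a) and (b) of Theorem 1, or with $c>\eta_\infty$ in setting (c).*

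## 3. Conclusion

An efficiency floor changes the optimal competitive ratio through a single convex markup of prices, and a simple mixture of two rankings attains the resulting frontier. Two questions remain. The first is how much adaptivity helps with single sign-ups and small thresholds. The second is the frontier for two arbitrary weights that both lie strictly between 0 and 1.

## Appendix A: Omitted Details from Section 2

Both bounds use the following standard comparison.

**Lemma 1.** *Let $X_1,\dots,X_k$ be independent nonnegative integer random variables with means $a_1,\dots,a_k$. Then*

$$\mathbb E\,R\Big(\sum_lX_l\Big)\le\tilde R\Big(\sum_la_l\Big)+\frac{R(1)}2\sum_la_l^2.$$

*If every $X_l$ is $\{0,1\}$-valued, then also $\mathbb E\,R(\sum_lX_l)\ge\tilde R(\sum_la_l)$.*

*Proof.* Replace the variables one at a time by independent Poisson variables with the same means. Consider the replacement of a variable $X$ with mean $a$. Let $h(j)$ be the expected reward when $X=j$, and let $d=h(1)-h(0)\le R(1)$.

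The function $h$ is nondecreasing and concave, so $d\,\mathbb 1\{j\ge1\}\le h(j)-h(0)\le dj$ for integers $j\ge0$. Hence $\mathbb Eh(X)\le h(0)+da$, with equality if $X$ is $\{0,1\}$-valued. Also,

$$h(0)+d(a-a^2/2)\le\mathbb Eh(\mathrm{Poi}(a))\le h(0)+da.$$

Summing over the replacements gives both claims. $\square$

### A.1. Proof of Theorem 1

Let $F=\tilde R$ in cases (a) and (b), and $F=R$ in case (c). The right derivative $F'$ is nonincreasing, right-continuous and at least $\gamma$. Taking $\psi\equiv\gamma$ shows that $\kappa^*(F,R)\ge0$. There is nothing to prove if $\kappa^*(F,R)\ge1$, so fix $c$ with $\kappa^*(F,R)<c<1$.

We show that no $\eta$-efficient algorithm of the stated kind has ratio above $c$. We (i) extract parameters from the infeasibility of $c$, (ii) build the instances, (iii) bound both sides, and (iv) apply the floor.

**Step (i): Choosing the Parameters.**

**Lemma 2.** *There exist a bounded nondecreasing $V:\mathbb R_+\to\mathbb R_+$ with $V(0)=0$, a nonincreasing $\rho:\mathbb R_+\to(\gamma,R(1)]$, an integer $Y$, and a map $y:\mathbb R_+\to\{1,\dots,Y\}$ such that, for all $0\le z\le z'$,*

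$$V(z)+y(z)\rho(z)=cR(y(z)),\tag{4}$$

$$F(z')-F(z)\le V(z')-V(z)+(z'-z)H(\rho(z)).\tag{5}$$

*Proof.* For real $v$, let

$$P(v)=\max\Big\{\gamma,\ \sup_{k=1,2,\dots}\frac{cR(k)-v}k\Big\}.$$

This function is finite, nonincreasing and 1-Lipschitz. Since $H\circ P$ is Lipschitz, the equation

$$W(z)=F(z)-\int_0^zH(P(W(s)))\,ds\tag{6}$$

has a unique continuous solution on $\mathbb R_+$. Its right derivative $D=F'-H(P(W))$ is right-continuous. Let $z^*=\inf\{z:D(z)<0\}$.

Suppose $z^*=\infty$. Then $W$ is nondecreasing and nonnegative, so $\psi=P\circ W$ is a penalty function. The inequality $W(z)+y\psi(z)\ge cR(y)$ holds for all integers $y\ge0$, and hence for all real $y\ge0$ by interpolation. Thus $\kappa(\psi;F,R)\ge c$, a contradiction.

So $z^*<\infty$. The function $W$ is nondecreasing on $[0,z^*]$, and $D(z^*)\le0$ by right-continuity. Let $\rho^*=P(W(z^*))$.

We claim that $\rho^*>\gamma$. Otherwise, consider $z\mapsto W(z^*)+F(z)-F(z^*)-\gamma(z-z^*)$ for $z\ge z^*$. This function is nondecreasing, so $P$ equals $\gamma$ along it, and it therefore continues the solution of (6). By uniqueness, $D=F'-\gamma\ge0$ on $[z^*,\infty)$, contradicting the definition of $z^*$.

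Set $V(z)=W(\min\{z,z^*\})$ and $\rho=P\circ V$, so that $\rho^*\le\rho(z)\le R(1)$. Choose $Y$ with $R(k)/k<(\gamma+\rho^*)/2$ for all $k>Y$. Since $V\ge0$, the supremum in $P(V(z))$ is attained at some $y(z)\le Y$. This gives (4).

On $[0,z^*)$ we have $F'-V'=H(\rho)$. For $z\ge z^*$ we have $V'(z)=0$ and $F'(z)\le F'(z^*)\le H(\rho^*)$. Integrating, and using that $H\circ\rho$ is nonincreasing, gives (5). $\square$

The next lemma supplies the relative appeal $q$ of the sinks and the shadow price $\mu$ of the floor.

**Lemma 3.** *For each $\varepsilon>0$, there are bounded functions $q\ge1$ and $\mu\ge0$ on $[\gamma,R(1)]$, with $\mu$ nondecreasing, such that for all $\rho\in[\gamma,R(1)]$ and $\lambda\in[0,1]$,*

$$\lambda H(\rho)+(1-\lambda)\gamma q(\rho)+\mu(\rho)\big[\lambda+(1-\lambda-\eta)q(\rho)\big]\le\rho+\varepsilon.\tag{7}$$

*If $\gamma=0<\eta$, then $q$ can be any sufficiently large constant.*

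*Proof.* The left side is affine in $\lambda$, so it suffices to check $\lambda=0$ and $\lambda=1$.

Suppose $\gamma=0<\eta$, so that $H(\rho)=\rho/(1-\eta)$. Take $q$ constant and $\mu=\rho/((1-\eta)q)$. The two values are $\rho$ and $\rho+\mu$, and $\mu\le\varepsilon$ for large $q$.

Now suppose $\gamma>0$ or $\eta=0$. Where $\eta\rho\le\gamma$, take $q=1$ and $\mu=0$. The two values are $\gamma$ and $\rho$. Where $\eta\rho>\gamma$, take

$$q=\sqrt{\frac\rho{\eta\gamma}},\qquad\mu=\frac{\sqrt\gamma\,(\sqrt{\eta\rho}-\sqrt\gamma)}{1-\eta}.$$

The two values are $q(\gamma+(1-\eta)\mu)=\rho$ and $H(\rho)-\mu(\eta q-1)=\rho$. $\square$

**Step (ii): Constructing the Instances.** Fix $\varepsilon>0$ and a large integer $K$. Let $N=(K-1)!$ and $K_j=K-j+1$. There are $KN$ *regular* opportunities, all initially *open*, and some *sinks*.

Volunteers arrive in $K$ phases. In phase $j$, the open opportunities are divided into $K_j$ groups of size $N$. At the end of the phase, one group closes. It is chosen uniformly at random, independently of everything before. Phase $j$ has integer parameters $y_j\le Y$ and $M_j\ge N$. Each volunteer scans the ranking and stops at the first entry that is open or is a sink.

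- *Case (a).* The regular opportunities are the vectors $\xi\in\prod_{j=1}^K\{1,\dots,K_j\}$. In phase $j$, the open ones are grouped by the value of $\xi_j$, and we write $\sigma_j$ for the value that closes. There are $\lceil N\sup q\rceil$ sinks. Phase $j$ has $y_j$ volunteers. One who stops at an open opportunity signs up for its whole group. One who stops at a sink signs up for the first $M_j$ sinks.

- *Cases (b) and (c).* The groups are fixed throughout, and there is one sink. Let $\delta=1/N$ in case (b) and $\delta=1$ in case (c). Phase $j$ has $y_jM_j/\delta$ volunteers. Each signs up for the entry at which she stops, with probability $\delta N/M_j$ if it is open and $\delta$ if it is the sink.

Fix the algorithm. Let $\lambda_j$ be the expected fraction of phase-$j$ volunteers who stop at an open opportunity, where the expectation includes the random closings. Starting from $z_0=0$, define recursively

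$$\rho_j=\rho(z_{j-1}),\quad y_j=y(z_{j-1}),\quad\mu_j=\mu(\rho_j),\quad M_j=\lceil Nq(\rho_j)\rceil,\quad q_j=\frac{M_j}N,\quad z_j=z_{j-1}+\frac{\lambda_jy_j}{K_j}.$$

The number $\lambda_j$ depends only on the parameters of phases $1,\dots,j$. All these quantities are therefore well defined and deterministic, and the adversary is oblivious.

In each case, phase $j$ gives the algorithm $N\lambda_jy_j$ expected regular sign-ups and $N(1-\lambda_j)y_jq_j$ expected sink sign-ups. The largest possible expected total in that phase is $Ny_jq_j$.

**Step (iii): Bounding Both Sides.** In what follows, ALG and OPT are averaged over the closings, and asymptotic notation refers to $K\to\infty$ with $\varepsilon$ fixed.

**Lemma 4.** *In all three cases,*

$$\frac{\mathrm{OPT}}N\ge\sum_jR(y_j)-o(K),\qquad\frac{\mathrm{ALG}}N\le\sum_j\big[F(z_j)+(1-\lambda_j)\gamma y_jq_j\big]+o(K).$$

*Proof.* *The benchmark.* In phase $j$, it can always top-rank a member of the closing group that has the fewest sign-ups. In case (a), this earns $NR(y_j)$. In the other cases, it earns $NR(B/N)$, where $B$ is binomial with mean $y_jN$. The expectation of this is at least $NR(y_j)-R(1)\sqrt{YN}$.

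*The sinks.* The function $Q(k)=R(k)-\gamma k$ is nondecreasing, concave and $o(k)$. In case (a), each of the $O(N)$ sinks receives at most $KY$ sign-ups. In the other cases, the single sink receives $O(KN)$ sign-ups in expectation. Using Jensen's inequality in the latter cases, the sinks earn at most $\gamma$ per sign-up plus $o(KN)$.

*Regular opportunities in cases (b) and (c).* Given the history through phase $l\le j$, the group that closes after phase $j$ is uniform among the $K_l$ open groups. It therefore receives $\sum_{l\le j}N\lambda_ly_l/K_l=Nz_j$ sign-ups in expectation. In case (c), Jensen's inequality bounds its expected reward by $NR(z_j)$.

In case (b), condition on the closings and on the algorithm's random seed. The rankings are then fixed, so each count is a sum of independent Bernoulli variables with means at most $1/N$. Lemma 1 and Jensen's inequality bound the group's expected reward by $N\tilde R(z_j)+R(1)z_j/2$. The error terms total $O(K)$, because $\sum_jz_j=\sum_l\lambda_ly_l\le KY$.

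*Regular opportunities in case (a).* Let $b_{l,k}$ be the number of phase-$l$ volunteers who sign up for group $k$. Condition on the whole run, and draw $\xi$ uniformly from the group that closes after phase $j$. Its count is $b_{j,\sigma_j}+\sum_{l<j}b_{l,\xi_l}$.

The coordinates $\xi_l$ for $l<j$ are independent, and $\xi_l$ is uniform on $\{1,\dots,K_l\}\setminus\{\sigma_l\}$. So the terms $b_{l,\xi_l}$ are independent, with means

$$a_l=\frac1{K_l-1}\sum_{k\ne\sigma_l}b_{l,k}\le\frac Y{K_l-1}.$$

Since $\sum_{l<j}(K_l-1)^{-2}\le2/K_j$, Lemma 1 bounds the group's average reward by

$$R(1)\,b_{j,\sigma_j}+\tilde R\Big(\sum_{l<j}a_l\Big)+\frac{R(1)Y^2}{K_j}.$$

Now remove the conditioning. Each $\sigma_l$ is independent of $(b_{l,k})_k$, so $\mathbb Ea_l=\lambda_ly_l/K_l$ and $\mathbb Eb_{j,\sigma_j}\le Y/K_j$. By Jensen's inequality, the group's expected average reward is at most $\tilde R(z_j)+O(1/K_j)$. These error terms total $O(\log K)$. $\square$

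**Step (iv): Applying the Floor.** Let $s_j=y_j[\lambda_j+(1-\lambda_j-\eta)q_j]$. The algorithm does not know $T$, and it is $\eta$-efficient on the instance truncated after any phase. Hence

$$\sum_{l\le j}s_l\ge0\quad\text{for every }j.\tag{8}$$

The sequence $z_j$ is nondecreasing, so $\mu_j$ is nonincreasing and nonnegative. Summation by parts then gives $\sum_j\mu_js_j\ge0$.

By (5), $F(z_j)-V(z_j)\le\sum_{l\le j}\lambda_ly_lH(\rho_l)/K_l$. When we sum over $j$, the $l$-th term appears $K_l$ times. Together with Lemma 4, this yields

$$\begin{aligned}\frac{\mathrm{ALG}}N&\le\sum_j\Big[V(z_j)+y_j\big(\lambda_jH(\rho_j)+(1-\lambda_j)\gamma q_j\big)+\mu_js_j\Big]+o(K)\\&\le\sum_j\big[V(z_j)+y_j(\rho_j+\varepsilon)\big]+o(K)\\&=c\sum_jR(y_j)+V(z_K)+\varepsilon\sum_jy_j+o(K).\end{aligned}$$

The second line uses (7) and $|q_j-q(\rho_j)|\le1/N$. The third uses (4) at $z_{j-1}$ and telescopes.

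Since $V$ is bounded, $y_j\le Y$ and $R(y_j)\ge R(1)$, some realization of the closings has ratio at most $c+\varepsilon Y/R(1)+o(1)$. The constant $Y$ does not depend on $\varepsilon$. Letting $K\to\infty$, then $\varepsilon\to0$, and finally $c\downarrow\kappa^*(F,R)$ completes the proof. $\square$

### A.2. Proof of Theorem 2

**Step (i): Pricing the Floor.**

**Lemma 5.** *In every iteration of Definition 2, $|\mathbf x|\ge\eta|\mathbf v|$ and $\sum_iH(\rho_i)x_i\ge\boldsymbol\rho\cdot\mathbf u$.*

*Proof.* If $|\mathbf u|\ge\eta|\mathbf v|$, then $\mathbf x=\mathbf u$, and both claims hold because $H(\rho)\ge\rho$.

Otherwise, let $p=|\mathbf u|/|\mathbf v|<\eta$, so that $\lambda=(1-\eta)/(1-p)$ and $|\mathbf x|=\eta|\mathbf v|$. The second claim is trivial if $p=0$. If $p>0$, then $H(\rho_i)\ge\gamma$ gives

$$\sum_iH(\rho_i)x_i\ge\sum_iu_i\Big[\lambda H(\rho_i)+(1-\lambda)\frac\gamma p\Big].$$

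It remains to show that each bracket is at least $\rho_i$. After multiplying by $1-p$ and writing $\rho=\rho_i$, this becomes

$$(1-\eta)\big(H(\rho)-\rho\big)\ge(\eta-p)\Big(\rho-\frac\gamma p\Big).$$

If $\eta\rho\le\gamma$, the right side is nonpositive. Otherwise, by the AM–GM inequality, the right side equals

$$\eta\rho+\gamma-p\rho-\frac{\eta\gamma}p\le(\sqrt{\eta\rho}-\sqrt\gamma)^2,$$

and the last expression is the left side. $\square$

The first claim shows that each volunteer generates at least $\eta|\mathbf v|$ expected sign-ups. Thus the algorithm is $\eta$-efficient.

**Step (ii): Lower Bounding ALG.** Let $\bar{\mathbf z}$ be the final value of $\mathbf z$, which is determined by the instance. Each $Z_i$ is a sum of independent Bernoulli variables with total mean $\bar z_i$. Define $V_i(z)=\tilde R_i(z)-\int_0^zH(\psi_i)$. By Lemma 1,

$$\mathrm{ALG}\ge\sum_i\tilde R_i(\bar z_i)=\sum_iV_i(\bar z_i)+\sum_i\int_0^{\bar z_i}H(\psi_i(s))\,ds.$$

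Let $o_{i,t}$ be the probability that volunteer $t$ signs up for $i$ under the benchmark, and let $y_i=\sum_to_{i,t}$. The vector $\mathbf o_t$ is a convex combination of the vectors $\boldsymbol\phi_t(S)$.

An iteration for volunteer $t$ raises $z_i$ by $x_i/L\le1/L$, and $\psi_i\ge\rho_i$ over this range. By Lemma 5, the iteration therefore raises $\sum_i\int_0^{z_i}H(\psi_i)$ by at least

$$\frac{\boldsymbol\rho\cdot\mathbf u}L\ge\frac{\boldsymbol\rho\cdot\mathbf o_t}L\ge\frac1L\sum_i\psi_i(\bar z_i+1/L)\,o_{i,t}.$$

Summing over all iterations gives

$$\mathrm{ALG}\ge\sum_i\big[V_i(\bar z_i)+y_i\,\psi_i(\bar z_i+1/L)\big].\tag{9}$$

**Step (iii): Comparing with OPT.** We may assume $c\ge1/L$. We claim that for all $z,y\ge0$,

$$V_i(z)+y\,\psi_i(z+1/L)\ge(c-1/L)R_i(y).$$

Letting $y\downarrow0$ in (3) shows that $V_i\ge0$, which is the case $y=0$. For $y\ge1$, the bound $V_i'\le R_i(1)$ gives $V_i(z)\ge V_i(z+1/L)-R_i(y)/L$, and the claim follows from (3) at $z+1/L$. Both sides are affine in $y$ on $[0,1]$, which covers the remaining values.

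By Jensen's inequality, $\mathrm{OPT}\le\sum_iR_i(y_i)$. The theorem now follows from (9). $\square$

**Remark 1 (Finding the Penalty).** Take $F=\tilde R$ and $0\le c<\kappa^*(\tilde R,R)$. The solution of (6) must be nondecreasing, since otherwise Appendix A.1 would bound every ratio by $c$, contradicting Theorem 2. Hence $\psi=P\circ W$ satisfies $\kappa(\psi;\tilde R,R)\ge c$. Near-optimal penalties thus come from one scalar differential equation.

### A.3. Proof of Theorem 3

**Step (i): Rescaling.** Let $\theta_m$ be the average of $m$ independent unit exponential variables, and let $\theta_\infty=1$. We have

$$\frac d{dz}\mathbb E\min\{\mathrm{Poi}(z),m\}=\Pr[\mathrm{Poi}(z)<m]=\Pr[m\theta_m>z].$$

Dividing $z$ and $y$ by $m$ in (3) therefore shows that $\kappa^*(R^{(m)},R^{(m)})=\kappa_\infty$, and that for $m\le\infty$,

$$\kappa_m=\kappa^*(f_m,R^{(1)}),\qquad f_m(s)=\gamma s+(1-\gamma)\,\mathbb E\min\{s,\theta_m\}.$$

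The variable $\theta_{m+1}$ is the conditional mean of $\theta_m$ given the sum of all $m+1$ exponentials. By Jensen's inequality, $f_m\le f_{m+1}\le f_\infty$, and so $\kappa_m\le\kappa_{m+1}\le\kappa_\infty$. The statements about optimal ratios now follow from Theorems 1 and 2.

**Step (ii): An Explicit Penalty.** Let $g(r)=\gamma$ for $r\le0$, and let $g'=1-H(g)$ for $r>0$, with $g$ continuous. On $\mathbb R_+$, the function $g$ is strictly increasing, stays below the root of $H=1$, and satisfies

$$|g''|=H'(g)\,g'\le\frac{1-\gamma}{1-\eta}.$$

Separating variables shows that $g(1)$ is the solution of (2) described in part (i). Differentiating in $s$ verifies that, for every $\theta>0$,

$$\gamma s+(1-\gamma)\min\{s,\theta\}-\int_0^sH(g(\theta-u))\,du=g(\theta)-g(\theta-s).\tag{10}$$

Take $\psi(s)=\mathbb E\,g(\theta_m-s)$ and $c=\psi(0)\le1$. Averaging (10) and using the convexity of $H$ gives

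$$f_m(s)-\int_0^sH(\psi)\ge c-\psi(s)\ge0.$$

Thus $f_m(s)-\int_0^sH(\psi)+y\psi(s)\ge cR^{(1)}(y)$ holds at $y=0$ and $y=1$. It holds between these points by linearity, and for $y>1$ because $\psi\ge\gamma\ge c\gamma$. Since $\theta_m$ has mean 1 and variance $1/m$, Taylor's theorem gives

$$\kappa_m\ge\mathbb E\,g(\theta_m)\ge g(1)-\frac{1-\gamma}{2(1-\eta)m}.\tag{11}$$

In particular, $\kappa_\infty\ge g(1)$.

**Step (iii): Parts (i) and (ii).** Suppose some $\psi$ has $\kappa(\psi;f_\infty,R^{(1)})=c>g(1)$. Define

$$d(s)=c-f_\infty(s)+\int_0^sH(\psi)-g(1-s).$$

Then $d(0)>0$, and taking $y=1$ in (3) gives $d(s)\le\psi(s)-g(1-s)\le\psi(0)$.

By (10) with $\theta=1$, we have $d'(s)=H(\psi(s))-H(g(1-s))$ almost everywhere. Because $H'\ge1$, this is at least $d(s)$ whenever $d(s)\ge0$. So $d(s)\ge d(0)e^s$, which contradicts $d\le\psi(0)$. Hence $\kappa_\infty=g(1)$, and (11) completes part (ii).

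**Step (iv): Parts (iii) and (iv).** Fix $\psi$ and $w>0$, and write $\kappa=\kappa(\psi;f_m,R^{(1)})$. Taking $y=1$ in (3) gives

$$\kappa\le f_m(s)-\int_0^sH(\psi)+\psi(s).$$

Integrate this against the density $e^{-s/w}/w$. Using $\mathbb Ee^{-\theta_m/w}=(1+\frac1{wm})^{-m}$, we obtain

$$\kappa\le\gamma w+(1-\gamma)w\Big(1-\big(1+\tfrac1{wm}\big)^{-m}\Big)-\int_0^\infty e^{-s/w}\Big[H(\psi(s))-\frac{\psi(s)}w\Big]ds.\tag{12}$$

For part (iv), let $\gamma=0$ and $w=1-\eta$. The integral in (12) vanishes. Moreover, $g(r)=w(1-e^{-r/w})$ for $r\ge0$, so $\mathbb E\,g(\theta_m)$ in (11) matches (12).

For part (iii), take $w=1$ in (12), which gives $\kappa_m\le c_m$. When $\eta=0$, we have $g(r)=1-(1-\gamma)e^{-r}$ for $r\ge0$. The penalty from Step (ii) then attains $c_m$ and takes values in $[\gamma,c_m]$. If $\eta c_m\le\gamma$, then $H$ is the identity on this interval, so the same penalty still attains $c_m$.

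If instead $\eta c_m>\gamma$, fix $c\in(\gamma/\eta,c_m)$. Any $\psi$ with $\kappa\ge c$ satisfies $\psi(s)\ge c-f_m(s)\ge c-s$. So $\psi\ge(c+\gamma/\eta)/2$ on $[0,(c-\gamma/\eta)/2]$. The integral in (12) is then at least a positive constant that does not depend on $\psi$. Hence $\kappa_m<c_m$. $\square$

### A.4. Proof of Corollary 1

Run Guarded Balancing with $\gamma=0$, $\eta=\eta_m$ and the penalties of Appendix A.3. It is $(\eta_m-1/L)$-competitive for the weights 0 and 1. Its value is affine in the weight, while OPT, a maximum of affine functions, is convex in the weight. The guarantee therefore holds for every weight in $[0,1]$.

For the converse, let $\eta=\eta_m$ in settings (a) and (b), and $\eta=\eta_\infty$ in setting (c). Suppose an algorithm is $c$-competitive for the weights 0 and $\gamma_1$, with $c>\eta$. Use the instances of Appendix A.1 for $\gamma=0$ and $R=R^{(m)}$, taking the constant $q$ in Lemma 3 to be at least $1/(\gamma_1(c-\eta))$.

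Consider the instance truncated after any phase. Let $E$ be the algorithm's expected number of sign-ups, and let $E^*$ be the largest possible expected number. The expected number of regular sign-ups is at most $E^*/q$, and there are $O(N)$ sinks. So

$$\mathbb E\sum_i\min\{Z_i,m\}\le E^*/q+O(N).$$

The benchmark for weight $\gamma_1$ earns at least $\gamma_1E^*$, which gives

$$\gamma_1E+E^*/q+O(N)\ge c\gamma_1E^*,\qquad\text{and hence}\qquad E\ge\eta E^*-O(N).$$

Thus (8) holds with $-O(1)$ in place of 0, uniformly in $j$. Summation by parts gives $\sum_j\mu_js_j\ge-O(1)$, which the $o(K)$ term in Step (iv) of Appendix A.1 absorbs.

The ratio for weight 0 is therefore at most $\kappa_m$ in settings (a) and (b), and at most $\kappa_\infty$ in setting (c). By Theorem 3 and the choice of $\eta$, this bound equals $\eta<c$, a contradiction. $\square$
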